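# Deep Exploration with a Fixed Ensemble in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of perturbed value functions are a standard way to explore in reinforcement learning. Each member keeps its own noisy copy of the data, and a random member controls each episode. Known regret bounds under function approximation do not cover this method, because they either redraw the noise in every episode or apply only to bandits. We prove that a small fixed ensemble explores efficiently in every linear Markov decision process.

With dimension $d$, horizon $H$ and $K$ episodes, ensemble least-squares value iteration with clipped values has expected regret $\tilde O(d^2H^{5/2}\sqrt K)$ using $\tilde O(dH)$ members. With $\tilde O(d^2H)$ members the regret is $\tilde O(d^{3/2}H^{5/2}\sqrt K)$. A variant that takes a median over sampled members needs only $\tilde O(d)$ members. Its regret is $\tilde O(dH^2\sqrt{K\min\{d,\ln(2|\mathcal A|)\}})$ for action set $\mathcal A$, with no burn-in term.

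## 1 Introduction

To discover a distant reward, an agent must follow one hypothesis for many steps. Bootstrapped DQN [OBPV16] and its successors [OAC18, OVRW19] do this by training several value functions on randomly perturbed data and following one of them for a whole episode. The perturbation of a data point is drawn once and then kept, which allows the members to be trained incrementally.

The analysis of randomized value functions, in contrast, relies on fresh noise [Rus19, ZBB+20, ICN+21]. Once the noise is kept, it determines which data are collected, and it is no longer random given the history. This difficulty was recently overcome for linear bandits [JLS24, JAS26]. To our knowledge, it has remained open whether a small fixed ensemble achieves $\sqrt K$ regret in reinforcement learning with function approximation. We answer this question for the standard linear model.

**Definition 1 (Linear MDP [JYWJ20]).** There is a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$, and a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$. At stage $h\in[H]$, the reward lies in $[0,1]$ and has mean $r_h(s,a)=\langle\phi(s,a),\theta_h\rangle$. The next state has law $P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$. The unknown parameters satisfy $\|\theta_h\|_2\le\sqrt d$ and $\|\int f\,d\mu_h\|_2\le\sqrt d\|f\|_\infty$ for bounded measurable $f$.

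Episode $k$ starts at a state $s_{k,1}$, which may depend on the whole past, including the learner's past random draws. The learner plays a policy $\pi_k$ and observes features $\phi_{k,h}$, rewards $r_{k,h}$ and next states $s_{k,h+1}$. Its regret is
$$\mathrm{Reg}=\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).$$

**Definition 2 (Exploration with a fixed ensemble).** In episode $k$, member $j\in[m]$ consists of the vectors
$$Z_h^j=\zeta_h^j+\sum_{l<k}\xi_{l,h}^j\,\phi_{l,h},\qquad h\in[H].$$
Each $\zeta_h^j\sim\mathcal N(0,I_d)$ is drawn at the start, and each $\xi^j_{l,h}\sim\mathcal N(0,1)$ is drawn after episode $l$, independently of the past and of one another. The learner's only other randomness is the choice of member indices. The goal is $\mathbb E\,\mathrm{Reg}=\tilde O(\mathrm{poly}(d,H)\sqrt K)$ with $m=\mathrm{poly}(d,H,\ln K)$.

The table compares our results with earlier ones. It omits logarithmic factors and writes $\lambda=\min\{d,\ln(2|\mathcal A|)\}$.

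| Algorithm | Noise | Acts on | Regret |
|---|---|---|---|
| OPT-RLSVI [ZBB+20] | redrawn | one model | $d^2H^{5/2}\sqrt K$ |
| LSVI-PHE [ICN+21] | redrawn | maximum of $d$ models | $d^{3/2}H^2\sqrt K$ |
| Theorem 12, $m=dH$ | fixed | one member | $d^2H^{5/2}\sqrt K$ |
| Theorem 12, $m=d^2H$ | fixed | one member | $d^{3/2}H^{5/2}\sqrt K$ |
| The same, initial states fixed in advance | fixed | one member | $dH^{5/2}\sqrt{K\lambda}$ |
| Theorem 11, $m=d$ | fixed | median of sampled members | $dH^2\sqrt{K\lambda}$ |

Theorem 12 is our main result. It concerns the ensemble algorithm of [OVRW19] with values clipped to an interval, and it uses no bonus or optimistic default value.

**Roadmap.** Section 2 reviews related work, and Section 3 collects notation and standard tools. Section 4 outlines the proofs. Section 5 defines the ensemble and establishes its properties under adaptive data collection. Section 6 analyzes the median variant, and Section 7 proves the main result. Section 8 concludes.

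## 2 Related Work

**Ensemble sampling.** Lu and Van Roy [LV17] proposed ensemble sampling as an approximation to Thompson sampling. For linear bandits, Janz, Litvak and Szepesvári [JLS24] obtained regret $\tilde O(d^{5/2}\sqrt K)$ with $O(d\ln K)$ members. Janz, Akhavan and Szepesvári [JAS26] improved the regret to $\tilde O(d^{3/2}\sqrt K)$ and showed that order $d$ members are necessary. Our Lemma 9 is a multi-stage version of their bound on the fraction of members exceeding a threshold in each direction. Hwang and Oh [HO26] reduce the ensemble size by occasionally refreshing it. HyperAgent [LXHL24] combines incremental perturbations with a fresh random index and has a Bayesian regret bound for tabular MDPs.

**Linear MDPs.** LSVI-UCB has regret $\tilde O(d^{3/2}H^2\sqrt K)$ [JYWJ20]. Variance-weighted regression attains the minimax rate $\tilde O(dH^{3/2}\sqrt K)$, plus an additive term of high degree in $d$ and $H$ [HZZG23]. Theorem 11 has a worse dependence on $H$ but no additive term.

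We follow [Rus19, ZBB+20] in deriving regret from a constant probability of optimism. OPT-RLSVI overrides its estimates at poorly explored features by default values, whereas our analysis needs only clipping. Clipping above the true value range was used for tabular MDPs in [XSC+22].

**Adaptive distance estimation.** Cherapanamjeri and Nelson [CN20] call a family of sketches *representative* if, for every vector, most of the sketches preserve its length. They answer adaptive queries with the median of a few sampled sketches. Qin, Reddy and Song [QRS23] apply this estimator to Mahalanobis distances under updates. We use it in Section 6. Our metric gains an adaptively chosen row with every transition, so representativeness needs a separate proof. Bonuses built from regressions on noise were studied for bandits in [AZG+22].

## 3 Preliminaries

### 3.1 Notation

Let $D=dH$ and $\iota=\ln(4dHKm)$. The letter $C$ denotes an absolute constant that may change between occurrences. We write $\|x\|_M=\sqrt{x^\top Mx}$, $x^\pm=\max\{\pm x,0\}$, $x\wedge y=\min\{x,y\}$ and $\operatorname{avg}_j=\frac1m\sum_{j=1}^m$. Policies are deterministic and Markov, and $\pi^*$ is a fixed optimal policy.

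We usually fix an episode $k$ and drop its index. Put $\Lambda_h=I+\sum_{l<k}\phi_{l,h}\phi_{l,h}^\top$ and $\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_H)$, so that $I\preceq\Lambda\preceq KI$. Stack the vectors $Z_h^j$ into $Z^j\in\mathbb R^D$.

Let $\mathcal F_k$ be the history up to and including the choice of $s_{k,1}$. An event is *typical* if it is $\mathcal F_k$-measurable and has probability $1-O(1/K)$. Assuming a constant number of typical events in each episode costs $O(H)$ in total expected regret.

### 3.2 Background

**Lemma 3 ([APS11, Theorem 1 and Lemma 11]).** Let $x_1,x_2,\dots$ be a predictable sequence in the unit ball of $\mathbb R^d$, and let $M_n=I+\sum_{l\le n}x_lx_l^\top$. Then $\sum_{l\le n}\|x_l\|^2_{M_{l-1}^{-1}}\le2d\ln(1+n)$. If $\epsilon_l$ is adapted and conditionally centered and $b$-sub-Gaussian, then with probability at least $1-\delta$,
$$\Big\|\sum_{l\le n}\epsilon_lx_l\Big\|^2_{M_n^{-1}}\le b^2\big(d\ln(1+n)+2\ln(1/\delta)\big).$$

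For a policy $\pi$ started at the current initial state, define $U(\pi)=\mathbb E_\pi\sum_h\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_{k=1}^KU_k(\pi_k)^2\le2dH^2\ln(1+K).\tag{1}$$

**Lemma 4 (Dvoretzky–Kiefer–Wolfowitz [Mas90]).** The empirical distribution function of $m$ i.i.d. real variables is within $x$ of the true one everywhere, except with probability at most $2e^{-2mx^2}$.

The next lemma uses a barycentric spanner [AK04].

**Lemma 5 (Dominating measures).** There are probability measures $\nu_2,\dots,\nu_{H+1}$, depending only on the MDP, such that $P_h(\cdot\mid s,a)\le2d\,\nu_{h+1}$ for all $h,s,a$.

*Proof.* Choose features $\phi(s^i,a^i)$ that form a basis of the span of all features, with absolute determinant at least half the supremum over such bases. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. Hence $P_h(\cdot\mid s,a)\le2\sum_iP_h(\cdot\mid s^i,a^i)$. Let $\nu_{h+1}$ be the average of these at most $d$ measures. ∎

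Let $\nu_1$ be the point mass at the current initial state. Then, under every policy, the law of $s_h$ is at most $2d\,\nu_h$.

## 4 Technique Overview

Given the data, the members are not independent Gaussians. However, we can fix a target covariance in advance, stop accumulating noise before it is exceeded, and add independent noise to make up the difference. The completed vectors are exactly independent Gaussians. A union bound over targets then shows that the ensemble looks Gaussian in every direction.

In particular, a median over sampled members estimates $\|\phi\|_{\Lambda_h^{-1}}$ within a constant factor. For small action sets this estimate has $\tilde O(d)$ parameters, whereas the exact norm has order $d^2$. The smaller covering number saves a factor $\sqrt d$ over LSVI-UCB.

Following a single member is harder. Without clipping, its perturbation along $\pi^*$ would be one linear functional of $Z^j$. But clipping is what controls the regression error, and it destroys this linearity. We therefore divide the states, in the analysis only, by the size of the noise accumulated from that state onward.

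- Where this noise is small, the upper clip is rarely active, and the linear argument applies.
- Where it is large, a negative perturbation loses at most $H$, because values are clipped at zero. A positive one gains a large multiple of $H$, because the upper clip is high.

The division does not depend on the member. Whichever kind of state contributes more, a constant fraction of the members are optimistic.

## 5 Representative Ensembles under Adaptive Data

```
Algorithm 1: data structure EnsembleLSVI(m, σ, B, R, g)
members
    Λ_h and Z_h^j for h ∈ [H], j ∈ [m]; the transitions seen so far
procedure Initialize()
    Λ_h ← I and Z_h^j ← a draw from N(0, I_d), for all h, j
procedure Plan(j_1, …, j_R)
    V_{H+1} ← 0
    for h = H, …, 1:
        w_h ← Λ_h^{-1} Σ_{l<k} φ_{l,h} (r_{l,h} + V_{h+1}(s_{l,h+1}))
        v_{h,i} ← σ Λ_h^{-1} Z_h^{j_i}, for i ∈ [R]
        Q_h(s,a) ← <φ(s,a), w_h> + g(<φ(s,a), v_{h,1}>, …, <φ(s,a), v_{h,R}>)
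        V_h(s) ← max_a Q_h(s,a), clipped to [0, B]
    return the policy that is greedy for Q_1, …, Q_H
procedure Update(trajectory of episode k)
    store the trajectory
    Λ_h ← Λ_h + φ_{k,h} φ_{k,h}^T and Z_h^j ← Z_h^j + ξ_{k,h}^j φ_{k,h}, for all h, j
end data structure
```

In each episode the learner sees the initial state, draws $R$ independent uniform indices from $[m]$, plays the policy returned by Plan, and calls Update. Ties are broken in a fixed order. We use two choices of $g$:

- **Single member:** $R=1$ and $g(x)=x$.
- **Median:** $R$ is odd and $g(x)=\operatorname{median}_i|x_i|$.

In the first case, with $j=j_1$, the vector $w_h+v_{h,1}$ minimizes the usual perturbed loss with a randomized prior,
$$\sum_{l<k}\big(\langle\phi_{l,h},w\rangle-r_{l,h}-\sigma\xi^j_{l,h}-V_{h+1}(s_{l,h+1})\big)^2+\|w-\sigma\zeta_h^j\|_2^2.$$

We always take $H\le B\le\sigma$. The *residual* of a plan is $\eta_h=Q_h-r_h-P_hV_{h+1}$.

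### 5.1 Errors of a plan

**Lemma 6 (Regression error).** Let $\gamma=C\sqrt{d\iota}$ and $\beta=CB\sqrt{Rd(\iota+\ln\sigma)}$. On a typical event:

1. $\|Z_h^j\|_{\Lambda_h^{-1}}\le\gamma$ for all $h,j$.
2. For every choice of indices and every $h$, there is a vector $e_h$ with $\|e_h\|_{\Lambda_h^{-1}}\le\beta$ and $\langle\phi,w_h\rangle=r_h+P_hV_{h+1}+\phi^\top\Lambda_h^{-1}e_h$.

In particular, $|\eta_h|\le(\beta+\sigma\gamma)\|\phi\|_{\Lambda_h^{-1}}$.

*Proof.* Part 1 follows from a Gaussian tail bound for $\|\zeta_h^j\|_2$, Lemma 3, and a union bound. It gives $\|v_{h,i}\|_2\le\sigma\gamma$. Also $\|w_h\|_2\le2KB$.

Both choices of $g$ are $1$-Lipschitz in the maximum norm. Taking a $1/K$-net for each of the $R+1$ parameter vectors therefore gives a fixed $2/K$-cover of the possible value functions in the supremum norm. The logarithm of its size is $O(Rd(\iota+\ln\sigma))$.

For a function $V$, put
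$$\epsilon_l(V)=r_{l,h}+V(s_{l,h+1})-(r_h+P_hV)(s_{l,h},a_{l,h}).$$
For fixed $V$ with values in $[0,B]$, these variables are conditionally centered and $B$-sub-Gaussian. Apply Lemma 3 to every stage and every element of the cover. Passing from the cover to $V_{h+1}$ changes $\|\sum_l\epsilon_l\phi_{l,h}\|_{\Lambda_h^{-1}}$ by at most $4$.

Finally, $r_h+P_hV_{h+1}=\langle\phi,w^\circ\rangle$ for a vector with $\|w^\circ\|_2\le2B\sqrt d$. Part 2 holds with $e_h=\sum_l\epsilon_l(V_{h+1})\phi_{l,h}-w^\circ$. ∎

**Lemma 7 (Comparison).** For a plan with greedy policy $\pi$, and any policy $\pi'$,
$$V_1^{\pi'}-V_1\le\mathbb E_{\pi'}\sum_h(\eta_h^-\wedge B),\qquad V_1-V_1^\pi\le\mathbb E_\pi\sum_h(\eta_h^+\wedge B).$$

*Proof.* We have $V_h(s)\ge B\wedge Q_h(s,\pi_h'(s))$ and $V_h^{\pi'}\le B$. Hence, at the action $\pi_h'(s)$,
$$(V_h^{\pi'}-V_h)^+\le\eta_h^-+P_h(V_{h+1}^{\pi'}-V_{h+1})^+.$$
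The left side is at most $B$, so $\eta_h^-$ may be replaced by $\eta_h^-\wedge B$. Iterating proves the first inequality. The second follows in the same way from $V_h(s)\le Q_h(s,\pi_h(s))^+$ and $V_h^\pi\ge0$. ∎

### 5.2 The ensemble looks Gaussian

Extend the probability space by standard Gaussian vectors $b^1,\dots,b^m\in\mathbb R^D$, independent of each other and of the run.

**Lemma 8 (Gaussian completion).** Fix $T\in\mathbb R^{p\times D}$ with $p\le D$, and fix $\Sigma\succeq TT^\top$. There are i.i.d. vectors $Y^1,\dots,Y^m\sim\mathcal N(0,\Sigma)$ such that, on the event $T\Lambda T^\top\preceq\Sigma$,
$$Y^j=TZ^j+(\Sigma-T\Lambda T^\top)^{1/2}\,b^j_{1:p}\qquad\text{for all }j.$$

*Proof.* Number the past transitions $t=1,\dots,n$ in order. Let $x_t$ be the image under $T$ of the $t$-th feature, placed in the block of its stage. Put $y_t=x_t$ if $TT^\top+\sum_{t'\le t}x_{t'}x_{t'}^\top\preceq\Sigma$, and $y_t=0$ otherwise. Define
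$$S_t=TT^\top+\sum_{t'\le t}y_{t'}y_{t'}^\top\preceq\Sigma,\qquad N_t^j=T\zeta^j+\sum_{t'\le t}\xi^j_{t'}y_{t'}.$$
Set $Y^j=N_n^j+(\Sigma-S_n)^{1/2}b^j_{1:p}$. On the stated event, $y_t=x_t$ for all $t$, so the identity holds.

Fix $u_1,\dots,u_m\in\mathbb R^p$. Since $y_t$ is determined before $\xi_t^1,\dots,\xi_t^m$ are drawn,
$$\exp\Big(\mathrm i\sum_j\langle u_j,N_t^j\rangle+\tfrac12\sum_j\|u_j\|_{S_t}^2\Big)$$
is a bounded martingale with mean $1$. Integrating first over the $b^j$ therefore gives
$$\mathbb E\exp\Big(\mathrm i\sum_j\langle u_j,Y^j\rangle\Big)=\exp\Big(-\tfrac12\sum_j\|u_j\|_\Sigma^2\Big).$$
This is the characteristic function of the claimed law. ∎

Put $\varrho=KH\gamma$ and $\varepsilon=(10^4\varrho)^{-2}$, so that $\ln(1/\varepsilon)=O(\iota)$. By Lemma 6 and a Gaussian tail bound, with probability $1-O(1/K)$,
$$\|Z^j\|_2\le\varrho\quad\text{and}\quad\|b^j\|_2\le\varrho\qquad\text{for all }j.\tag{2}$$

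**Lemma 9 (Representativeness).** There is a constant $C_0$ for which the following holds. If $m\ge C_0dH\iota$, then on a typical event, for every nonzero $u\in\mathbb R^D$ and every interval $J$,
$$\Big|\operatorname{avg}_j\mathbf 1\big\{\langle u,Z^j\rangle/\|u\|_\Lambda\in J\big\}-\Pr[\mathcal N(0,1)\in J]\Big|\le\frac1{200}.$$
If $m\ge C_0d\iota$, the same holds for all nonzero $u$ supported on a single block.

*Proof.* It suffices to treat unit vectors. Take an $\varepsilon$-net of the relevant unit vectors. Its size is at most $(3/\varepsilon)^D$ in the first case and $H(3/\varepsilon)^d$ in the second.

For each net point $u'$ and each $v\in(1+\varepsilon\mathbb Z)\cap[1,K+1]$, apply Lemma 8 with $T=u'^\top$ and $\Sigma=v$. By Lemma 4 and a union bound, with probability at least $1-1/K$, the empirical distribution function of the $Y^j/\sqrt v$ is within $10^{-3}$ of the standard normal one for every such pair. Assume this and (2).

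Given $u$, take a nearest net point $u'$ and the least grid value $v\ge\|u'\|_\Lambda^2$. Then
$$|Y^j-\langle u,Z^j\rangle|\le(\varepsilon+\sqrt\varepsilon)\varrho\le2\cdot10^{-4},\qquad\big|\sqrt v-\|u\|_\Lambda\big|\le\varepsilon(1+\sqrt K)\le2\varepsilon\varrho.$$
Both $\sqrt v$ and $\|u\|_\Lambda$ are at least $1$. Hence $Y^j/\sqrt v$ and $\langle u,Z^j\rangle/\|u\|_\Lambda$ differ by at most $2\cdot10^{-4}+2\varepsilon\varrho^2\le10^{-3}$. The normal density is below $0.4$, so each endpoint of $J$ contributes an error of at most $1.4\cdot10^{-3}$. ∎

Write $z_j=\langle u,Z^j\rangle/\|u\|_\Lambda$. We use three consequences of Lemma 9:

- **(R1)** At least $1/8$ of the members have $z_j\ge1$.
- **(R2)** At most $1/100$ of the members have $z_j<-3$.
- **(R3)** At least $9/10$ of the members have $1/10\le|z_j|\le3$.

We also need to control much smaller tail probabilities. Round the entries of each block of $\Lambda$ to the nearest multiple of $\varepsilon/(2d)$, and add $\varepsilon I/2$. The result $\Gamma$, called the *rounding* of $\Lambda$, satisfies $\Lambda\preceq\Gamma\preceq\Lambda+\varepsilon I$. It lies in a fixed set $\mathcal G$ with $\ln|\mathcal G|=O(d^2H\iota)$. Put
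$$\omega=1+d^2H/m.$$

**Lemma 10 (Tails).** Suppose each $\Gamma\in\mathcal G$ is assigned a nonrandom probability measure $\rho_\Gamma$ on $\{y:\|y\|_{\Gamma^{-1}}\le1\}$. On a typical event there are numbers $L_j\ge0$ with $\operatorname{avg}_jL_j\le C\omega\iota$ such that, for the rounding $\Gamma$ of $\Lambda$ and all $x\ge0$,
$$\rho_\Gamma\{y:|y^\top\Lambda^{-1}Z^j|>x\}\le\exp(L_j-x^2/8).$$

*Proof.* Let $L_j=\ln\int\exp((y^\top\Lambda^{-1}Z^j)^2/8)\,d\rho_\Gamma(y)$. The displayed bound is Markov's inequality, so it remains to bound the average.

For each fixed $\Gamma\in\mathcal G$, apply Lemma 8 with $T=I$ and $\Sigma=\Gamma$. The variable $y^\top\Gamma^{-1}Y^j$ is a centered Gaussian of variance at most $1$. Thus the independent variables
$$M_j=\int\exp\big((y^\top\Gamma^{-1}Y^j)^2/4\big)\,d\rho_\Gamma(y)$$
have mean at most $\sqrt2$. By Markov's inequality and a union bound, with probability at least $1-1/K$ we have $\prod_jM_j\le2^{m/2}K|\mathcal G|$ for every $\Gamma$.

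When $\Gamma$ is the rounding of $\Lambda$ and (2) holds,
$$|y^\top\Gamma^{-1}Y^j-y^\top\Lambda^{-1}Z^j|\le\|Y^j-Z^j-(\Gamma-\Lambda)\Lambda^{-1}Z^j\|_2\le(\sqrt\varepsilon+\varepsilon)\varrho\le1.$$
Therefore $L_j\le\frac14+\ln M_j$, and $\operatorname{avg}_jL_j\le1+\ln(K|\mathcal G|)/m\le C\omega\iota$. ∎

## 6 Exploration with a Median of Members

Let $\mathcal A_h(s)=\mathcal A$ if $\ln|\mathcal A|\le d$, and let $\mathcal A_h(s)=\{\pi_h^*(s)\}$ otherwise. Write $A_0$ for the common size of these sets. The algorithm uses only the number $A_0$.

**Theorem 11 (Median variant).** Let $m\ge C_0d\iota$. Run the median variant with $B=H$, with $R$ the least odd integer that is at least $4\ln(2dH^2KA_0)$, and with $\sigma=C'H\sqrt{Rd\iota}$ for a sufficiently large constant $C'$. Then
$$\mathbb E\,\mathrm{Reg}=O\Big(\iota^2\,dH^2\sqrt{K\min\{d,\ln(2|\mathcal A|)\}}\Big).$$

*Proof.* Since $R=O(\iota+d)$, we have $\ln\sigma=O(\iota)+\ln C'$. Hence $\beta\le\sigma/10$ when $C'$ is large. Condition on $\mathcal F_k$, and assume the events of Lemmas 6 and 9.

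Fix $(h,s,a)$ and apply (R3) to the vector $\Lambda_h^{-1}\phi(s,a)$, placed in block $h$. By Hoeffding's inequality, except with probability $e^{-0.32R}$ over the indices, the median term of $Q_h(s,a)$ lies between $\frac\sigma{10}\|\phi\|_{\Lambda_h^{-1}}$ and $3\sigma\|\phi\|_{\Lambda_h^{-1}}$. In that case,
$$0\le\eta_h(s,a)\le4\sigma\|\phi(s,a)\|_{\Lambda_h^{-1}}.\tag{3}$$

Let $E_h$ be the set of states where (3) fails for some $a\in\mathcal A_h(s)$. By Lemma 5, every policy makes at most $\kappa=2d\sum_h\nu_h(E_h)$ expected visits to these sets. This includes policies that depend on the indices. Over the indices,
$$\mathbb E\kappa\le2dHA_0e^{-0.32R}\le1/(HK).$$

Lemma 7 now gives $V_1^*-V_1\le H\kappa$ and $V_1-V_1^{\pi_k}\le\alpha U(\pi_k)+H\kappa$. Here $\alpha=4\sigma$ if $\ln|\mathcal A|\le d$, and $\alpha=\beta+\sigma\gamma$ otherwise. By (1),
$$\mathbb E\,\mathrm{Reg}=O\big(H+\alpha H\sqrt{dK\iota}\big).$$
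In the first case $\alpha=O(H\sqrt{d\iota(\iota+\ln|\mathcal A|)})$, and in the second $\alpha=O(Hd\iota^{3/2})$. ∎

## 7 Exploration with a Single Member

**Theorem 12 (Main result).** There are absolute constants $C_0,C_1,C_2$ for which the following holds. Let $m\ge C_0dH\iota$ and $\omega=1+d^2H/m$. Run the single-member algorithm with
$$B=C_1H\sqrt{\omega\iota},\qquad\sigma=C_2B\sqrt{dH\iota}.$$
Then, in every linear MDP,
$$\mathbb E\,\mathrm{Reg}=O\big(\iota^2\,dH^{5/2}\sqrt{K\omega\chi}\big)\qquad\text{with }\chi=d.$$
If the initial states are fixed in advance, the bound holds with $\chi=\min\{d,\ \omega+\ln|\mathcal A|\}$.

Write $V^j,\pi^j,\eta^j,e^j$ for the objects belonging to Plan$(j)$. They are $\mathcal F_k$-measurable, whether or not member $j$ is played. We fix $C_1$ after Lemma 13, independently of $C_2$. Since $\ln\sigma=O(\iota)+\ln(C_1C_2)$, we can then take $C_2$ so large that
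$$\beta\sqrt H\le\sigma/2.\tag{4}$$

*Proof of Theorem 12.* We use Lemmas 15 and 16 below. Condition on $\mathcal F_k$ and assume their events. By Lemma 15, at least $m/25$ members $i$ satisfy $V_1^i\ge V_1^*-1/K$ at the initial state. For such an $i$ and any $j$,
$$V_1^*-V_1^{\pi^j}\le\frac1K+(V_1^i-V_1^{\pi^i})+(V_1^{\pi^i}-V_1^j)+(V_1^j-V_1^{\pi^j}).$$
By Lemmas 7 and 16, the right side is at most
$$\frac4K+\sigma\big(t_iU(\pi^i)+t_jU(\pi^i)+t_jU(\pi^j)\big),$$
where $\operatorname{avg}_jt_j^2=O(\chi\iota)$. Average over these $i$ and over all $j$, and apply Cauchy–Schwarz. The conditional expected regret of the episode is at most
$$\frac4K+51\sigma\,\big(\operatorname{avg}_jt_j^2\big)^{1/2}\big(\operatorname{avg}_jU(\pi^j)^2\big)^{1/2}.$$
The last average equals $\mathbb E[U(\pi_k)^2\mid\mathcal F_k]$. Summing over episodes and using (1) gives
$$\mathbb E\,\mathrm{Reg}=O\big(H+\sigma\iota H\sqrt{dK\chi}\big).$$
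Substituting $\sigma=O(\iota H^{3/2}\sqrt{d\omega})$ proves the theorem. ∎

Below, we assume the events of Lemmas 6 and 9.

### 7.1 Known and unknown states

Let $x_h(s)\in\mathbb R^D$ be $\phi(s,\pi_h^*(s))$ placed in block $h$, and let $P_h^*$ be the transition kernel under $\pi^*$. Put $\tau=258H$. For $\Gamma\in\mathcal G$, set $\psi_{H+1}=0$ and $\mathcal K_{H+1}=\mathcal S$, and define backward
$$\psi_h=x_h+P_h^*[\mathbf 1_{\mathcal K_{h+1}}\psi_{h+1}],\qquad\mathcal K_h=\{s:\sigma\|\psi_h(s)\|_{\Gamma^{-1}}\le\tau\}.$$
States in $\mathcal K_h$ are *known*, and the others are *unknown*. Thus $\psi_h(s)$ is the expected sum of features along $\pi^*$ from $s$, up to but excluding the next unknown state. These objects depend on the data only through $\Gamma$.

Now let $\Gamma$ be the rounding of $\Lambda$, stack the $e_h^j$ into $e^j\in\mathbb R^D$, and define
$$W_h=\sigma\|\psi_h\|_{\Lambda^{-1}},\qquad G_h^j=\sigma\psi_h^\top\Lambda^{-1}Z^j,\qquad X_h^j=G_h^j+\psi_h^\top\Lambda^{-1}e^j.$$
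Since $\Lambda\preceq\Gamma\preceq2\Lambda$, known states have $W_h\le2\tau$ and unknown states have $W_h>\tau$. Taking $u=\sigma\Lambda^{-1}\psi_h(s)$ shows that (R1) and (R2) apply to $G_h^j(s)/W_h(s)$ for $h\le H$. Here $u\ne0$ because $\langle\phi,\mu_h(\mathcal S)\rangle=1$.

By Lemma 6, (4) and the recursion for $\psi_h$,
$$|X_h^j-G_h^j|\le W_h/2,\qquad X_h^j(s)=\eta_h^j(s,\pi_h^*(s))+P_h^*[\mathbf 1_{\mathcal K_{h+1}}X_{h+1}^j](s).\tag{5}$$

**Lemma 13 (Overflow is rare).** There is a number $t=O(\sqrt{\omega\iota})$, not depending on $\sigma$ or $B$, for which the following holds. Put
$$o_h^j=\mathbf 1_{\mathcal K_h}\big(X_h^j-\tau(t+1)\big)^+.$$
On a typical event, at least $99/100$ of the members satisfy $\mathbb E_{\pi^*}\sum_{h\ge2}o_h^j(s_h)\le1/K$ from every initial state.

*Proof.* Let $\rho_\Gamma$ be the law of $(\sigma/\tau)\mathbf 1_{\mathcal K_h}(s)\psi_h(s)$, where $h$ is uniform on $\{2,\dots,H+1\}$ and $s\sim\nu_h$. Apply Lemma 10, and write $\bar L=C\omega\iota$ for its bound on the average. At least $99/100$ of the members have $L_j\le100\bar L$.

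At a known state, $X_h^j\le G_h^j+\tau$ and $|G_h^j|\le W_h\|Z^j\|_{\Lambda^{-1}}\le2\tau\sqrt H\gamma$. Hence
$$o_h^j\le2\tau\sqrt H\gamma\;\mathbf 1_{\mathcal K_h}\mathbf 1\{G_h^j>\tau t\}.$$
By Lemmas 5 and 10, for the members above the expected sum is at most
$$2dH\cdot2\tau\sqrt H\gamma\cdot\exp(100\bar L-t^2/8).$$
Take $t^2=8\big(100\bar L+\ln(4dH^{3/2}\tau\gamma K)\big)$. ∎

Choose $C_1$ so that
$$B-H\ge\tau(t+1)+128H.\tag{6}$$

### 7.2 Optimism

Give each unknown state the payoff
$$p_h^j(s)=\begin{cases}128H&\text{if }G_h^j(s)\ge W_h(s),\\-H&\text{otherwise.}\end{cases}$$
Follow $\pi^*$ from state $s$ at stage $h$. Let $\bar p_h^j(s)\in[-H,128H]$ be the expected payoff at the first unknown state after stage $h$, counting $0$ if there is none. Also put
$$\bar o_h^j(s)=\mathbb E_{\pi^*}\Big[\sum_{h'>h}o_{h'}^j(s_{h'})\,\Big|\,s_h=s\Big],\qquad\Delta_h^j=V_h^j-V_h^*.$$

**Lemma 14 (Lower bound through the clipping).** For all $j$, $h$ and $s$,
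$$\Delta_h^j\ge(B-H)\wedge\big(X_h^j+\bar p_h^j-\bar o_h^j\big).\tag{7}$$

*Proof.* Drop $j$. We use backward induction. At $h=H+1$, both sides are zero.

We first show that (7) at stage $h$ implies
$$\Delta_h\ge\mathbf 1_{\mathcal K_h}(X_h+\bar p_h)+\mathbf 1_{\mathcal K_h^c}\,p_h-o_h-\bar o_h.\tag{8}$$
There are three cases.

- *The state is known.* The right side of (8) is $(X_h\wedge\tau(t+1))+\bar p_h-\bar o_h$. By (6), this is at most both terms of the minimum in (7).
- *The state is unknown and $G_h\ge W_h$.* By (5), $X_h\ge W_h/2>129H$, so $X_h+\bar p_h\ge128H$. The right side of (8) is $128H-\bar o_h$, which is again at most both terms.
- *The state is unknown and $G_h<W_h$.* The right side of (8) is at most $-H$, while $\Delta_h\ge-H$ because $V_h\ge0$.

Now suppose (8) holds at stage $h+1$. From $V_h(s)\ge B\wedge Q_h(s,\pi_h^*(s))$ we get
$$\Delta_h(s)\ge(B-H)\wedge\big(\eta_h(s,\pi_h^*(s))+P_h^*\Delta_{h+1}(s)\big).$$
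Substitute (8), and use (5) together with the identities
$$\bar p_h=P_h^*[\mathbf 1_{\mathcal K_{h+1}}\bar p_{h+1}+\mathbf 1_{\mathcal K_{h+1}^c}p_{h+1}],\qquad\bar o_h=P_h^*[o_{h+1}+\bar o_{h+1}].$$
This gives (7) at stage $h$. ∎

**Lemma 15 (Many members are optimistic).** On a typical event, for every initial state $s$, at least $m/25$ members satisfy $V_1^j(s)\ge V_1^*(s)-1/K$.

*Proof.* By Lemmas 13 and 14, it suffices to show that at least $1/20$ of the members satisfy
$$X_1^j(s)+\bar p_1^j(s)\ge0.\tag{9}$$
Let $q$ be the probability that $\pi^*$, started at $s$, meets an unknown state after stage $1$. Neither $q$ nor the law of the first such state and its stage depends on $j$.

*Case 1: $W_1(s)\ge2qH$.* By (R1), at least $1/8$ of the members have $G_1^j(s)\ge W_1(s)$. For these, (5) gives $X_1^j(s)\ge qH$. Since $\bar p_1^j(s)\ge-qH$, they satisfy (9).

*Case 2: $W_1(s)<2qH$.* Then $q>0$. Conditionally on meeting an unknown state after stage $1$, let $f_j$ be the probability that the first one has payoff $128H$ for member $j$. Applying (R1) at each unknown state gives $\operatorname{avg}_jf_j\ge1/8$. Since $f_j\le1$, at least $1/16$ of the members have $f_j\ge1/16$. For these members,
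$$\bar p_1^j(s)\ge q\,(128H/16-H)=7qH.$$
By (R2) and (5), all but $1/100$ of the members have $X_1^j(s)\ge-\frac72W_1(s)>-7qH$. Thus (9) holds for a fraction at least $1/16-1/100>1/20$. ∎

### 7.3 Size of the residuals

**Lemma 16 (Residuals).** Let $\chi$ be as in Theorem 12. On a typical event there are numbers $t_j\ge0$ with $\operatorname{avg}_jt_j^2=O(\chi\iota)$ such that, for every member $j$ and every policy $\pi$,
$$\mathbb E_\pi\sum_h\big(|\eta_h^j|\wedge B\big)\le\sigma t_jU(\pi)+1/K.$$

*Proof.* By Lemma 6 and (4), the choice $t_j=1+\gamma$ always works. This gives $\chi=d$.

Suppose the initial states are fixed in advance, so that $\nu_1$ is nonrandom. Draw $h$ uniformly from $[H]$, $s$ from $\nu_h$, and $a$ uniformly from $\mathcal A$. Let $\rho_\Gamma$ be the law of $\phi(s,a)$, placed in block $h$ and scaled to have $\Gamma^{-1}$-norm $1$. Apply Lemma 10 and put
$$x_j^2=8\big(L_j+\ln(2dHKB|\mathcal A|)\big).$$

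Let $E_h^j$ be the set of states at which some action has $|\phi^\top\Lambda_h^{-1}Z_h^j|>x_j\|\phi\|_{\Lambda_h^{-1}}$. Since $\Gamma^{-1}\preceq\Lambda^{-1}$,
$$\sum_h\nu_h(E_h^j)\le H|\mathcal A|\exp(L_j-x_j^2/8)=\frac1{2dKB}.$$
By Lemma 5, these states contribute at most $1/K$ under any policy. At all other states, $|\eta_h^j|\le\sigma(1+x_j)\|\phi\|_{\Lambda_h^{-1}}$.

Thus $t_j=1+x_j$ also works, and it has $\operatorname{avg}_jt_j^2=O(\omega\iota+\ln|\mathcal A|)$. Use the better of the two choices. ∎

## 8 Conclusion

A fixed ensemble suffices for deep exploration in linear MDPs. Its size is logarithmic in the number of episodes and independent of the numbers of states and actions. For the usual rule of following one member per episode, suitably scaled noise and value clipping are enough.

We do not claim that the rates are optimal. Their dependence on $H$ exceeds the minimax rate, and we do not know whether the factor $\sqrt\omega$ in Theorem 12 is necessary. It also remains open whether the single-member rule needs order $dH$ members, or only order $d$ as in bandits.
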